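# Asymptotically Exact Algorithms for Linear Bandits beyond Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The best possible problem dependent regret of a stochastic linear bandit is known exactly when there are finitely many arms. On curved sets of arms the regret grows as $\sqrt T$, and only its order has been known. We determine the leading constant at this scale for every compact set of arms in $\mathbb R^N$ and almost every reward parameter, both in expectation and with probability 1. Each constant is the value of an experimental design problem. On the Euclidean ball with Gaussian noise of variance $R^2$, the optimal expected regret for a known horizon is asymptotic to $(N-1)R\sqrt T$. The optimal regret along a sample path obeys a law of the iterated logarithm with envelope $R\sqrt{2(N-1)T\log\log T}$. Our starting point is the observation of Hanawal, Leshem and Saligrama that a small estimation error does not change the best arm of a polyhedron. On a general set the best arm moves, almost everywhere, linearly in the error, and the matrix of this motion governs both constants. The lower bounds hold for all policies. They are attained by policies that separate exploration from exploitation.

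## 1 Introduction

In a stochastic linear bandit, a learner repeatedly selects an arm from a set $\mathcal C\subset\mathbb R^N$ and receives a noisy value of an unknown linear function at that arm. Regret is the reward lost relative to always playing the best arm. Linear constraints on the decision lead to polyhedral sets of arms. Power constraints, risk constraints and continuous prices lead to curved ones.

Two regimes are familiar. With finitely many arms, the regret at a fixed parameter is logarithmic and its optimal coefficient is known [5]. On a sphere, the worst-case regret and the Bayes risk are of order $N\sqrt T$ [2]. We ask for the exact theory in the second regime. For a given set of arms and a given parameter, what is the smallest achievable coefficient of $\sqrt T$? What can be guaranteed with probability 1?

We answer both questions by extending an idea of Hanawal, Leshem and Saligrama [1]. Their algorithm SEE estimates the parameter in dedicated exploration intervals and plays greedily in between. A good enough estimate selects exactly the best vertex of a polyhedron, so the Borel–Cantelli lemma gives a regret bound with probability 1.

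On a general set, an estimation error $v$ moves the best arm by $Hv+o(\|v\|)$, where $H$ is the Hessian of the support function. This holds at almost every parameter with no assumption on the set, and polyhedra have $H=0$. Our results are as follows.

1. The optimal coefficient of $\sqrt T$ in the expected regret, for a known horizon, is given by a design problem involving the trace of $HV^{-1}$. Here $V$ is the information matrix of the exploration.
2. With probability 1, the correct scale is $\sqrt{T\log\log T}$. Its optimal coefficient is determined by the cheapest design with $V\succeq H$.
3. Apart from a null set of parameters, the two coefficients vanish exactly when $H=0$. Thus first-order robustness of the best arm is necessary, as well as sufficient, for beating these rates.

| | Expected regret: earlier | Expected regret: this paper | Probability 1: earlier | Probability 1: this paper |
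|---|---|---|---|---|
| Lower bound, ball | $\Omega(N\sqrt T)$ [2] | $(N-1)\sqrt T$ | none known to us | $\sqrt{2(N-1)T\log\log T}$ |
| Upper bound, ball | $O(N\sqrt T)$ [2] | $(N-1)\sqrt T$ | $O(N\sqrt T\log T)$ [4] | $\sqrt{2(N-1)T\log\log T}$ |
| Any compact set | $O(N\sqrt T)$ [9, 10] | $\Lambda_E(\theta)\sqrt T$, tight | $O(N\sqrt T\log T)$ [4] | $\Lambda_P(\theta)\sqrt{T\log\log T}$, tight |

*Table 1: Regret for unit noise. The new entries are exact up to a factor $1+o(1)$, in the sense of Theorems 1–4.*

**Related Work:** Exact logarithmic constants for structured problems go back to Graves and Lai [6]. Lattimore and Szepesvári [5] obtained them for linear bandits with finitely many arms. Zhao and Tan [7] point out that extending this guarantee to infinite sets needs further advances; their own question concerns logarithmic regret.

For curved sets, Rusmevichientong and Tsitsiklis [2] showed that greedy play loses an amount quadratic in the estimation error. They used this in a phased policy whose regret has the optimal order. Banerjee et al. [8] showed that low regret on locally ellipsoidal sets forces information of order $\sqrt T$ in every direction; see also [11]. For general sets, the bounds of [3, 4] were recently improved to $O(N\sqrt T)$ [9, 10]. None of these results identifies a leading constant.

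Probability 1 bounds are given in [1] for polyhedra. Cowan and Katehakis [12] obtain arbitrarily slow growth for finitely many arms. For general sets, the time-uniform bound of [4] gives the entry in Table 1. Tuning a phased algorithm to reach the order $\sqrt{T\log\log T}$ is routine. Our contribution there is the lower bound and the matching constant.

Weighting a design by the Hessian of the eventual loss is a known principle in control [13, 14]. The exclusion of a null set of parameters follows Le Cam's treatment of superefficiency [15]. Our tail bound for quadratic forms uses the Gaussian linearization of [16].

Section 2 sets up the problem and defines the constants. Section 3 proves the lower bounds and describes the algorithms. Sections 4 and 5 analyze the algorithms in expectation and with probability 1. Section 6 evaluates the constants in examples.

## 2 Problem formulation

Let $\mathcal C\subset\mathbb R^N$ be compact and span $\mathbb R^N$. In round $t$ a possibly randomized policy selects $x_t\in\mathcal C$ and observes $\theta^\top x_t+\nu_t$, where $\theta\in\mathbb R^N$ is fixed and unknown. For the upper bounds, the noise is conditionally $R$-sub-Gaussian with $R>0$ known:
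$$\mathbb E[e^{b\nu_t}\mid\text{past},x_t]\le e^{b^2R^2/2}\qquad\text{for all } b\in\mathbb R .$$
For the lower bounds, it is i.i.d. $\mathcal N(0,R^2)$.

For $u\in\mathbb R^N$ let $h(u)=\max_{x\in\mathcal C}u^\top x$, and let $x(u)$ be the lexicographically first maximizer. Write $\Delta_u(x)=h(u)-u^\top x$ for the gap of arm $x$. The regret of the played arms, evaluated at $u$, is
$$\overline R_T(u)=\sum_{t=1}^T\Delta_u(x_t)=Th(u)-u^\top\sum_{t=1}^Tx_t .$$
This is a nonnegative convex function of $u$. The expected regret is $R_T(\theta)=\mathbb E_\theta\overline R_T(\theta)$. We write $\|v\|_A^2=v^\top Av$ and $\psi(T)=\sqrt{T\log\log T}$. "Almost every $\theta$" refers to Lebesgue measure.

**Robustness of the best arm.** Call $\theta$ *regular* if it has a unique best arm $x^*$ and there is a symmetric matrix $H=H(\theta)\succeq0$ such that
$$\omega_\theta(\delta):=\sup\left\{\frac{\|x-x^*-Hv\|}{\|v\|}:\ 0<\|v\|\le\delta,\ x\text{ is a best arm for }\theta+v\right\}\to0\quad\text{as }\delta\to0 .$$
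We use the Alexandrov–Mignot theorem [17, Theorems 13.2 and 13.51]. It states that a finite convex function $f$ on $\mathbb R^N$ is, at almost every $\theta$, differentiable with $\partial f(\theta+v)\subset\nabla f(\theta)+Hv+o(\|v\|)$ for a symmetric $H\succeq 0$. Best arms are subgradients of $h$, so almost every $\theta$ is regular.

**Lemma 1.** *Let $\theta$ be regular and put $B(v)=h(\theta+v)-h(\theta)-v^\top x^*$. There is $M<\infty$ such that, for all $v$:*

*a.* $0\le B(v)\le M\|v\|^2$ *and* $\big|B(v)-\tfrac12\|v\|_H^2\big|\le\tfrac12\omega_\theta(\|v\|)\|v\|^2$.

*b.* $\Delta_\theta(x(\theta+v))\le\tfrac12\|v\|_H^2+\tfrac32\omega_\theta(\|v\|)\|v\|^2$.

The proof is in the appendix.

**Designs.** A *design* $\beta$ assigns nonnegative weights to finitely many arms. Its information matrix and its cost at $u$ are
$$V(\beta)=\sum_x\beta(x)xx^\top,\qquad \Delta_u(\beta)=\sum_x\beta(x)\Delta_u(x).$$
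Fix a design $\beta_0$ with $V(\beta_0)\succeq I$. For regular $\theta$ define
$$\Lambda_E(\theta)=\inf_{\beta:\,V(\beta)\succ0}\left\{\Delta_\theta(\beta)+\frac{R^2}{2}\operatorname{tr}\big(HV(\beta)^{-1}\big)\right\},\tag{1}$$
$$c(\theta)=\inf\{\Delta_\theta(\beta):V(\beta)\succeq H\},\qquad\Lambda_P(\theta)=2R\sqrt{c(\theta)} .\tag{2}$$
Both constants are finite, since multiples of $\beta_0$ are feasible.

## 3 Main results

### 3.1 Lower Bounds

The lower bounds do not require the policy to be uniformly good.

**Theorem 1.** *Consider any policy, which may depend on the horizon $T$. For every probability density $\pi$ on $\mathbb R^N$,*
$$\liminf_{T\to\infty}\frac1{\sqrt T}\int R_T(\theta)\pi(\theta)\,d\theta\ \ge\ \int\Lambda_E(\theta)\pi(\theta)\,d\theta .$$
*Consequently, $\limsup_T R_T(\theta)/\sqrt T\ge\Lambda_E(\theta)$ for almost every $\theta$.*

**Theorem 2.** *For every policy that runs indefinitely, and for almost every $\theta$,*
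$$\limsup_{T\to\infty}\frac{\overline R_T(\theta)}{\sqrt{T\log\log T}}\ \ge\ \Lambda_P(\theta)\qquad\text{with probability }1 .$$

A null set has to be excluded. On the ball, a policy that always plays one boundary arm has zero regret on a ray of parameters.

Both proofs use the following construction. Draw $\theta$ from $\Gamma=\mathcal N(0,I)$ and fix $\eta\in(0,1)$. Given a time $T$ and a scale $a\ge R^2/\eta$, draw one extra observation $\theta+\mathcal N\big(0,\frac{R^2}{\eta a}I\big)$, which the policy does not see. Let $\mathcal G$ be generated by this observation, the policy's random seed and the first $T$ rounds. Conditionally on $\mathcal G$,
$$\theta\sim\mathcal N(\mu,P^{-1}),\qquad R^2P=\sum_{t\le T}x_tx_t^\top+(\eta a+R^2)I ,$$
for a $\mathcal G$-measurable mean $\mu$. Let $\bar\beta$ put weight $1/a$ on each of $x_1,\dots,x_T$, and add $2\eta\beta_0$ to it. Then
$$\eta aI\preceq R^2P\preceq aV(\bar\beta),\qquad \Delta_u(\bar\beta)=\frac{\overline R_T(u)}{a}+2\eta\Delta_u(\beta_0)\quad\text{for all }u.\tag{3}$$

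**Proof of Theorem 1.** Let $\chi\ge0$ be bounded and measurable. Assume it vanishes unless $\theta$ is regular and $\|H(\theta)\|$, $\Lambda_E(\theta)$ and $\Delta_\theta(\beta_0)$ are all at most some $K$. The density of $\pi$ relative to $\Gamma$ is almost everywhere an increasing limit of such functions. It therefore suffices to prove
$$\liminf_T\ \mathbb E[\chi(\theta)\overline R_T(\theta)]/\sqrt T\ \ge\ \mathbb E[\chi(\theta)\Lambda_E(\theta)].\tag{4}$$

*Step 1: symmetrization.* Take $a=\sqrt T$. Let $v=\theta-\mu$, and let $v'$ be an independent copy of $v$ given $\mathcal G$. Set
$$\theta_1=\mu+v,\qquad\theta_2=\mu-v,\qquad\theta_3=\mu+v',\qquad u=\mu+\eta v' .$$
Each $\theta_i$ has the same joint law with the history as $\theta$. Put $D=h(\mu+v)+h(\mu-v)-2h(\mu)\ge0$. The definition of $\overline R_T$, its convexity and its nonnegativity give
$$\tfrac12\overline R_T(\theta_1)+\tfrac12\overline R_T(\theta_2)=\overline R_T(\mu)+\tfrac T2D,\qquad\overline R_T(u)\le\overline R_T(\mu)+\eta\overline R_T(\theta_3).$$
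Hence
$$(1+\eta)\frac{\mathbb E[\chi(\theta)\overline R_T(\theta)]}{\sqrt T}\ge\mathbb EY,\qquad Y:=\Big(\min_i\chi(\theta_i)\Big)\left(\frac{\overline R_T(u)}{\sqrt T}+\frac{\sqrt T}{2}D\right).\tag{5}$$

*Step 2: expansion at $u$.* By (3), $\sqrt T\|v\|^2\le(R^2/\eta)\|v\|_P^2$, and $\|v\|_P^2$ is chi-square with $N$ degrees of freedom. The same holds for $v'$. So $\mu$ and the $\theta_i$ lie within $O(T^{-1/4})$ of $u$ in probability.

The conditional density of $u$ is at most $\eta^{-N}$ times that of $\theta$. Its law is therefore at most $\eta^{-N}\Gamma$ for every $T$. By Lusin's theorem, a measurable function $F$ is uniformly continuous on a compact set of $\Gamma$-measure arbitrarily close to 1. It follows that
$$F(\theta_i)-F(u)\to0\quad\text{in probability, for every measurable }F.\tag{6}$$
The bound on the law of $u$ also shows that $u$ is almost surely regular, that $H(u)$ is bounded in probability, and that $\omega_u(\|v\|+\|v'\|)\to0$ in probability. Lemma 1a at $u$ then gives $\sqrt T\big(D-\|v\|^2_{H(u)}\big)\to0$ in probability. Define
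$$X=\chi(u)\left(\min\Big\{\frac{\overline R_T(u)}{\sqrt T},K\Big\}+\frac{\sqrt T}2\|v\|_{H(u)}^2\right).$$
Together with (6) for $F=\chi$, this shows that $(X-Y)^+\to0$ in probability. Moreover $(X-Y)^+\le X\le\text{const}\cdot(1+\|v\|_P^2)$, which is uniformly integrable. Thus $\mathbb EY\ge\mathbb EX-o(1)$.

*Step 3: the design problem.* Given $\mathcal G$ and $u$, the vector $v$ is $\mathcal N(0,P^{-1})$. By (3), $\sqrt TP^{-1}\succeq R^2V(\bar\beta)^{-1}$. Therefore
$$\mathbb E[X\mid\mathcal G,u]\ge\chi(u)\left(\min\Big\{\frac{\overline R_T(u)}{\sqrt T},K\Big\}+\frac{R^2}2\operatorname{tr}\big(H(u)V(\bar\beta)^{-1}\big)\right)\ge\chi(u)\big(\Lambda_E(u)-2\eta K\big).$$
If the minimum equals $K$, the last step uses $\Lambda_E(u)\le K$. Otherwise it uses (1) and (3). By (6) and bounded convergence, the mean of the right side tends to $\mathbb E[\chi(\theta)(\Lambda_E(\theta)-2\eta K)]$. Substituting in (5) and letting $\eta\to0$ proves (4).

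Suppose the pointwise claim failed. Then there would be $\delta>0$, $T_0$ and a set of finite positive measure on which $\Lambda_E$ is bounded and $R_T/\sqrt T\le\Lambda_E-\delta$ for all $T\ge T_0$. The uniform density on that set contradicts the first claim. ∎

**Proof of Theorem 2.** We consider the first time at which the regret crosses a given envelope. If the envelope is too low and the true regret stays below it, the posterior probabilities of a first crossing will have a divergent sum.

*Step 1: two almost sure facts.* For $k\ge4$ let $T_k=k^k$ and $\psi_k=\psi(T_k)$. For all large $k$, apply the construction with $T=T_k$ and $a=\psi_k$, obtaining $\mathcal G_k,\mu_k,P_k,\bar\beta_k$. For rational $K>0$ and integer $t_0\ge16$ define
$$\tau(u)=\inf\{t\ge t_0:\overline R_t(u)>K\psi(t)\},\qquad q_k=\Pr\big(T_{k-1}<\tau(\theta)\le T_k\mid\mathcal G_k\big).$$
Thus $q_k$ is the $\mathcal N(\mu_k,P_k^{-1})$-measure of $\{u:T_{k-1}<\tau(u)\le T_k\}$. The events are disjoint, so $\sum_k\mathbb Eq_k\le1$. Almost surely,
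$$\sum_kq_k<\infty\quad\text{for all }K,t_0.\tag{7}$$

Let $J=\{k:\|\theta-\mu_k\|_{P_k}^2\le\sqrt{\log k}\}$. Markov's inequality gives $\Pr(k\notin J)\le N/\sqrt{\log k}$. So $(\log n)^{-1}\sum_{k\le n,\,k\notin J}1/k$ tends to 0 in mean, and hence almost surely along a subsequence. Almost surely,
$$\sum_{k\in J}1/k=\infty.\tag{8}$$

Fix an outcome for which $\theta$ is regular and (7) and (8) hold. Write $c=c(\theta)$ and $b=\Delta_\theta(\beta_0)+1$. We may assume $c>0$. Suppose, for a contradiction, that for some $K_0$ and rational $K$,
$$\limsup_t\frac{\overline R_t(\theta)}{\psi(t)}<K_0<K<2R\sqrt{(1-\eta)c}-2\eta b.\tag{9}$$
Choose $t_0\ge 16$ so that $\overline R_t(\theta)\le K_0\psi(t)$ for $t\ge t_0$.

*Step 2: regret at nearby parameters.* Put $g_t=\sum_{s\le t}(x_s-x^*)$ and $r_t=\sqrt{\psi(t)/t}$. The sequence $r_t$ is decreasing. For every $w$,
$$\overline R_t(\theta+w)=\overline R_t(\theta)-w^\top g_t+tB(w).\tag{10}$$
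The left side is nonnegative. Taking $w$ of length $r_t$ in the direction of $g_t$ and using Lemma 1a gives
$$r_t\|g_t\|\le(K_0+M)\psi(t),\qquad t\ge t_0.\tag{11}$$
Consequently, for $t\ge t_0$ and $\|w\|\le\delta r_t$,
$$\overline R_t(\theta+w)\le\big(K_0+(K_0+M)\delta+M\delta^2\big)\psi(t).\tag{12}$$

*Step 3: a poorly explored direction.* Let $y=\overline R_{T_k}(\theta)/\psi_k+2\eta b$. By (3), the design $(c/y)\bar\beta_k$ costs less than $c$, so it violates the constraint in (2). Hence there is $v$ with
$$\|v\|_H^2>\frac cy\|v\|^2_{V(\bar\beta_k)}\ge\frac{cR^2}{y\psi_k}\|v\|_{P_k}^2 .$$
Scale it so that $\|v\|_{P_k}^2=2(1-\eta)\log\log T_k$, and choose its sign so that $v^\top g_{T_k}\le0$. Then
$$\tfrac12T_k\|v\|_H^2\ge(1-\eta)cR^2\psi_k/y .$$

By (3), $\|v\|=O(r_{T_k})$, and $\|z\|=o(r_{T_k})$ uniformly over $\|z\|_{P_k}\le1$. So (10), (11) and Lemma 1a give, uniformly over these $z$,
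$$\frac{\overline R_{T_k}(\theta+v+z)}{\psi_k}\ge y-2\eta b+\frac{(1-\eta)cR^2}{y}-o(1)\ge2R\sqrt{(1-\eta)c}-2\eta b-o(1).$$
This exceeds $K$ for large $k$. On the other hand, $r_{T_k}=o(r_{T_{k-1}})$. So for large $k$, (12) gives $\overline R_t(\theta+v+z)\le K\psi(t)$ for all $t_0\le t\le T_{k-1}$. Therefore $T_{k-1}<\tau\le T_k$ on the whole ellipsoid $\{\theta+v+z:\|z\|_{P_k}\le1\}$.

*Step 4: its posterior mass.* For large $k\in J$, with $\kappa_N>0$ depending only on $N$,
$$q_k\ge\kappa_N\exp\left(-\tfrac12\Big(\sqrt{2(1-\eta)\log\log T_k}+(\log k)^{1/4}+1\Big)^2\right)=k^{-(1-\eta)-o(1)}\ge\frac1k .$$
This contradicts (7) and (8), so (9) is impossible. The joint law of $\theta$ and the history does not depend on $\eta$. Let $\eta\to0$ along a sequence and apply Fubini's theorem. ∎

### 3.2 Algorithms

Like SEE, our algorithms learn only from exploration intervals. They must also learn which design to use, although $H(\theta)$ may be discontinuous in $\theta$. We estimate it by finite differences with a step larger than the estimation error.

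Fix nonincreasing tolerances $\epsilon_k\to0$ with $\epsilon_k\ge k^{-1/2}$. For an estimate $m$, let $D_k(m)$ be the symmetric matrix with entries
$$k^2\left[h\Big(m+\frac{\mathbf e_i+\mathbf e_j}k\Big)-h\Big(m+\frac{\mathbf e_i}k\Big)-h\Big(m+\frac{\mathbf e_j}k\Big)+h(m)\right],$$
where the $\mathbf e_i$ are the standard unit vectors. Let $D_k(m)^+$ be its positive semidefinite part, and set
$$G_k(m)=D_k(m)^++\epsilon_kI,\qquad\widehat\Delta_{k,m}(\beta)=\sum_x\beta(x)\big(\Delta_m(x)+\epsilon_k\big).$$
Call $\theta$ *admissible* if it is regular and $\omega_\theta(3/k)=o(\epsilon_k)$.

**Lemma 2.** *The tolerances can be chosen, depending only on $\mathcal C$, so that almost every $\theta$ is admissible. For admissible $\theta$ put $H_k=H+\frac12\epsilon_kI$. For all large $k$ and all $m$ with $\|m-\theta\|\le1/k$:*

*a.* $H_k\preceq G_k(m)\preceq H+2\epsilon_kI$.

*b.* $\Delta_\theta(\beta)\le\widehat\Delta_{k,m}(\beta)\le\Delta_\theta(\beta)+2\epsilon_k\sum_x\beta(x)$ *for every design $\beta$.*

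*c.* $\Delta_\theta(x(m))\le\frac12\|m-\theta\|_{H_k}^2$.

The proof is in the appendix, and we use such tolerances from now on. If $h$ is $C^3$ away from the origin, as it is for the ball, then $\omega_\theta(\delta)=O(\delta)$. In that case $\epsilon_k=k^{-1/2}$ makes every $\theta\ne0$ admissible.

To *run* a design $\beta$ with $V(\beta)\succ0$ means to play each arm $\lceil\beta(x)\rceil$ times and return the least squares estimate from those rounds alone.

By Carathéodory's theorem, $N(N+1)/2+1$ arms suffice to reproduce $V(\beta)$ and $\widehat\Delta_{k,m}(\beta)$. The algorithms use designs of at most this size, with rational weights and with arms from a countable dense subset of $\mathcal C$. By continuity this does not change the infima below. Taking the first qualifying design in a fixed enumeration makes all choices measurable. We make no claim about running time.

We call the first policy **D**esign-**E**stimation-**E**xploitation (DEE).

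> **Algorithm 1: DEE**
>
> **Input:** $\mathcal C$, $R$ and the horizon $T\ge2$. Set $k=\lceil\log T\rceil$. Stop after $T$ rounds.
>
> 1. **Initialization:** Run $T^{1/3}\beta_0$ and call the estimate $m$.
> 2. **Design:** Choose $\hat\beta$ within $\epsilon_k$ of the infimum, over $V(\beta)\succ0$, of
> $$F(\beta)=\widehat\Delta_{k,m}(\beta)+\tfrac12R^2\operatorname{tr}\big(G_k(m)V(\beta)^{-1}\big).$$
> 3. **Exploration:** Run $\sqrt T\,\hat\beta$ and call the estimate $\hat\theta$.
> 4. **Exploitation:** Play $x(\hat\theta)$ in all remaining rounds.

**Theorem 3.** *For every admissible $\theta$, DEE satisfies $\limsup_TR_T(\theta)/\sqrt T\le\Lambda_E(\theta)$.*

### 3.3 Anytime Variant

A probability 1 guarantee concerns a single infinite run, so exploration has to recur. Put $L_k=\log(k+2)$, $\gamma_0=1$ and $s_0=t_0=0$. For $k\ge1$ define
$$\gamma_k=(1+L_k^{-1/2})\gamma_{k-1},\qquad s_k=\gamma_kL_k,\qquad t_k=\gamma_ks_k,$$
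$$n_k=s_k-s_{k-1},\qquad\ell_k=t_k-t_{k-1}.$$
In cycle $k$, the number $n_k$ sets the amount of exploration and $\ell_k$ is the length of the exploitation interval.

> **Algorithm 2: DEE-X (DEE with extrapolation)**
>
> **Input:** $\mathcal C$ and $R$. Set $m_0=0$. For $k=1,2,\dots$:
>
> 1. **Design:** Choose $\beta_k$ within $\epsilon_k$ of the infimum of $\widehat\Delta_{k,m_{k-1}}(\beta)$ subject to $V(\beta)\succeq G_k(m_{k-1})$. Set $a_k=\min\{k,\widehat\Delta_{k,m_{k-1}}(\beta_k)^{1/2}\}$.
> 2. **Exploration:** Run $(Rn_k/a_k)\beta_k$ and call the estimate $\hat\theta_k$.
> 3. **Estimation:** Set
> $$m_k=\frac{s_{k-1}m_{k-1}+n_k\hat\theta_k}{s_k},\qquad w_k=\frac{t_km_k-t_{k-1}m_{k-1}}{\ell_k}.$$
> 4. **Exploitation:** Play $x(w_k)$ for $\lceil\ell_k\rceil$ rounds.

The vector $w_k$ overshoots the current estimate $m_k$ so that $\sum_{j\le k}\ell_jw_j=t_km_k$. Thus the *time average* of the parameters used for exploitation equals the current estimate. This property gives the sharp constant in Lemma 3 below.

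**Theorem 4.** *For every admissible $\theta$, DEE-X satisfies $\limsup_T\overline R_T(\theta)/\psi(T)\le\Lambda_P(\theta)$ with probability 1.*

Under Gaussian noise, Theorems 1 and 2 show that the bounds in Theorems 3 and 4 are equalities for almost every $\theta$. No policy improves either constant on a set of positive measure.

## 4 Regret Analysis

We now prove Theorem 3. Suppose a design $\beta$, chosen from past data, is run. The error $e$ of its estimate is a linear combination of the new noise terms, with coefficients fixed at the start of the run. Conditionally on the past,
$$\mathbb E\exp(u^\top e)\le\exp\Big(\tfrac12R^2\|u\|^2_{V(\beta)^{-1}}\Big)\quad\text{for all }u.\tag{13}$$
Expanding at $u=0$, and applying a Chernoff bound to each coordinate, gives
$$\mathbb E\,ee^\top\preceq R^2V(\beta)^{-1},\qquad\Pr(\|e\|>\delta)\le2N\exp\left(-\frac{\delta^2\lambda_{\min}(V(\beta))}{2NR^2}\right).\tag{14}$$

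The initialization of DEE costs $O(T^{1/3})$. By (14), the event $\|m-\theta\|>1/k$ has probability $o(1/T)$, so it contributes $o(1)$. Condition on any $m$ with $\|m-\theta\|\le1/k$.

For a fixed design $\beta$, Lemma 2a and 2b show that $F(\beta)$ exceeds the objective in (1) by at most $O(\epsilon_k)$. Hence, uniformly in $m$,
$$F(\hat\beta)\le\Lambda_E(\theta)+o(1).\tag{15}$$

**Exploration regret:** By Lemma 2b, this is at most $\sqrt T\,\widehat\Delta_{k,m}(\hat\beta)+O(1)$. The last term accounts for rounding.

**Exploitation regret:** Since $G_k(m)\succeq k^{-1/2}I$, (15) implies $\lambda_{\min}(V(\hat\beta))=\Omega(k^{-1/2})$. By (14), $\|\hat\theta-\theta\|\le1/k$ except with probability $o(1/T)$. Lemma 2c, Lemma 2a and (14) bound the expected exploitation regret by
$$\frac T2\,\mathbb E\|\hat\theta-\theta\|^2_{G_k(m)}+o(1)\le\sqrt T\,\frac{R^2}2\operatorname{tr}\big(G_k(m)V(\hat\beta)^{-1}\big)+o(1).$$

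The total is at most $\sqrt TF(\hat\beta)+o(\sqrt T)$, and (15) completes the proof. ∎

## 5 Probability 1 Regret Bounds

We now prove Theorem 4. The schedule satisfies
$$\frac{k}{2\sqrt{L_k}}\le\log\gamma_k\le k,\qquad n_k\ge\gamma_{k-1},\qquad\frac{t_k}{\ell_k}\le1+\sqrt{L_k},\qquad\sum_{j=1}^k\gamma_j\le(1+\sqrt{L_k})\gamma_k.\tag{16}$$
These follow from $1+L_k^{-1/2}\le\gamma_j/\gamma_{j-1}\le2$ for $j\le k$. In particular, $n_k$ and $s_k$ grow faster than every power of $k$. Also $s_k=\sqrt{t_kL_k}$, $\log\log t_k\sim L_k$ and $s_k\sim s_{k-1}$. Therefore
$$\psi(t_{k-1})\sim s_k.\tag{17}$$

The next lemma describes the effect of the extrapolation.

**Lemma 3.** *For real numbers $e_1,\dots,e_k$ put*
$$\bar m_0=0,\qquad\bar m_j=\frac1{s_j}\sum_{i\le j}n_ie_i,\qquad\bar w_j=\frac{t_j\bar m_j-t_{j-1}\bar m_{j-1}}{\ell_j},\qquad\xi_j=\sqrt{n_j}\,e_j.$$
*Then $\sum_{j\le k}\ell_j\bar w_j^2=\xi^\top A_k\xi$ for a deterministic matrix $A_k\succeq0$ with*
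$$\|A_k\|\le\gamma_k,\qquad\operatorname{tr}A_k\le(1+\sqrt{L_k})\gamma_k.$$

**Proof.** The number $\bar m_j$ is the weighted mean of $\bar m_{j-1}$ and $e_j$, with weights $s_{j-1}$ and $n_j$. Hence
$$n_je_j^2=s_j\bar m_j^2-s_{j-1}\bar m_{j-1}^2+\frac{s_{j-1}s_j}{n_j}(\bar m_j-\bar m_{j-1})^2 .$$
It is also the weighted mean of $\bar m_{j-1}$ and $\bar w_j$, with weights $t_{j-1}$ and $\ell_j$. So the same identity holds with $(\ell,t,\bar w)$ in place of $(n,s,e)$.

Put $y_1=\sqrt{s_k}\,\bar m_k$, and $y_j=\sqrt{s_{j-1}s_j/n_j}\,(\bar m_j-\bar m_{j-1})$ for $2\le j\le k$. Summing each identity over $j$ gives
$$\|\xi\|^2=\|y\|^2,\qquad\sum_{j\le k}\ell_j\bar w_j^2=\gamma_ky_1^2+\sum_{j=2}^k\frac{\gamma_{j-1}\gamma_jn_j}{\ell_j}\,y_j^2 .$$
The map $\xi\mapsto y$ is thus orthogonal, and the displayed coefficients are the eigenvalues of $A_k$. Since $\ell_j\ge\gamma_jn_j$, the coefficient of $y_j^2$ is at most $\gamma_{j-1}$ for $j\ge2$. Now apply (16). ∎

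**Proof of Theorem 4.** Fix an admissible $\theta$ and a number $a>\sqrt{c(\theta)}$. Write $e_k=\hat\theta_k-\theta$. Implied constants below may depend on the sample path.

**Consistency:** The design run in cycle $k$ always has information matrix at least $Rn_kk^{-3/2}I$. By (14) and the Borel–Cantelli lemma, almost surely $\|e_k\|\le n_k^{-1/3}$ for all large $k$. Thus $\|m_k-\theta\|=O(ks_k^{-1/3})$. By (16), almost surely, for all large $k$,
$$\|m_{k-1}-\theta\|\le k^{-2},\qquad\|w_k-\theta\|\le k^{-2}.\tag{18}$$

Let $\beta$ be any design with $V(\beta)\succeq H$. By Lemma 2a, $\beta+2\epsilon_k\beta_0$ is eventually feasible in the design step. By Lemma 2b, its estimated cost tends to $\Delta_\theta(\beta)$. Hence $\limsup_k\widehat\Delta_{k,m_{k-1}}(\beta_k)\le c(\theta)$. Almost surely, for all large $k$, we therefore have $a_k^2=\widehat\Delta_{k,m_{k-1}}(\beta_k)$, and the event
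$$E_k=\{G_k(m_{k-1})\succeq H_k,\ a_k\le a\}$$
occurs. This event is determined before cycle $k$ begins.

**Exploration regret:** By Lemma 2b, a late cycle $j$ costs at most
$$\frac{Rn_j}{a_j}\Delta_\theta(\beta_j)+O(1)\le Ran_j+O(1).$$
The first $k$ cycles together cost at most $Ras_k+o(s_k)$.

**Exploitation regret:** By (16), the cycles $j<\sqrt k$ and the rounding of the $\ell_j$ cost $O(e^{2\sqrt k}L_k+k)=o(s_k)$. For large $k$ and $\sqrt k\le j\le k$, (18) gives $\|w_j-\theta\|\le1/k$. By Lemma 2c, the exploitation regret through cycle $k$ is at most
$$\tfrac12Q_k(e)+o(s_k),\qquad Q_k(e):=\sum_{j\le k}\ell_j\|w_j-\theta\|_{H_k}^2 .$$
Each $w_j-\theta$ is obtained from $e_1,\dots,e_j$ by the linear map of Lemma 3, applied coordinatewise. We regard $Q_k$ as a quadratic form in the sequence $e$.

Let $\tilde e_j=e_j\mathbf 1_{E_j}$. Stack the vectors $\sqrt{n_j}H_k^{1/2}\tilde e_j$, for $j\le k$, into $\xi\in\mathbb R^{Nk}$. By Lemma 3, $Q_k(\tilde e)=\xi^\top A\xi$ with $A=A_k\otimes I$.

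On $E_j$, the design run in cycle $j$ has information matrix at least $(Rn_j/a)H_j\succeq(Rn_j/a)H_k$. Applying (13) cycle by cycle gives
$$\mathbb E\exp(z^\top\xi)\le\exp\big(\tfrac12Ra\|z\|^2\big)\quad\text{for all }z\in\mathbb R^{Nk}.$$
Fix $\rho\in(0,1)$, put $\lambda=\rho/(Ra\gamma_k)$, and let $g$ be an independent standard Gaussian vector. Then
$$\begin{aligned}\mathbb E e^{\lambda\xi^\top A\xi/2}&=\mathbb E e^{\sqrt\lambda\,g^\top A^{1/2}\xi}\le\mathbb E e^{\rho\,g^\top Ag/(2\gamma_k)}\\&=\det\Big(I-\frac{\rho A}{\gamma_k}\Big)^{-1/2}\le\exp\left(\frac{N(1+\sqrt{L_k})}{2(1-\rho)}\right).\end{aligned}$$
The last step uses Lemma 3 and $-\log(1-x)\le x/(1-\rho)$ for $0\le x\le\rho$. Since $s_k=\gamma_kL_k$, Markov's inequality gives
$$\Pr\left(Q_k(\tilde e)>\frac{2Ras_k}{\rho^2}\right)\le\exp\left(-\frac{L_k}\rho+\frac{N(1+\sqrt{L_k})}{2(1-\rho)}\right).$$
This is summable in $k$. Apply the Borel–Cantelli lemma and let $\rho\to1$ along a sequence. We obtain $\limsup_kQ_k(\tilde e)/s_k\le2Ra$ almost surely.

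Almost surely, $e-\tilde e$ has finitely many nonzero terms. Lemma 3 then gives $Q_k(e-\tilde e)=O(\gamma_k)=o(s_k)$. Because $\sqrt{Q_k}$ is a seminorm, $\limsup_kQ_k(e)/s_k\le2Ra$ as well.

**Total regret:** The regret through cycle $k$ is at most $(2Ra+o(1))s_k$. If round $T$ lies in cycle $k$, then $T\ge t_{k-1}$. Regret is nondecreasing, so (17) gives $\limsup_T\overline R_T(\theta)/\psi(T)\le2Ra$. Let $a$ decrease to $\sqrt{c(\theta)}$ along a sequence. ∎

## 6 Examples

**Proposition 1.** *Let $\theta$ be regular and let $r$ be the rank of $H(\theta)$.*

*a. We have $r\le N-1$, $c(\theta)\le r/2$ and $R\sqrt{2c(\theta)}\le\Lambda_E(\theta)\le R\sqrt{2r\,c(\theta)}$.*

*b. For the unit ball or the unit sphere, and every $\theta\ne0$,*
$$\Lambda_E(\theta)=(N-1)R,\qquad\Lambda_P(\theta)=\sqrt{2(N-1)}\,R.$$

*c. For almost every $\theta$, $c(\theta)=0$ if and only if $H(\theta)=0$.*

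The proof is in the appendix.

**The ball.** By parts a and b, the ball has the largest constants of any set in $\mathbb R^N$. They do not depend on $\|\theta\|$. For $N\ge2$, regret $O(\sqrt T)$ is achievable in expectation. Yet for every policy and almost every $\theta$, the ratio $\overline R_T(\theta)/\sqrt T$ is unbounded with probability 1.

**Rounded polyhedra.** Let $\mathcal C$ consist of the points within distance $\delta\le1$ of a bounded full-dimensional polyhedron. Suppose $\theta$ has a unique best vertex. Then $H=\delta\Pi/\|\theta\|$, where $\Pi$ projects onto $\theta^\perp$. Choose $\beta_0$ supported in the polyhedron. The design $\delta\beta_0/\|\theta\|$ is feasible in (2), so both constants are $O(\sqrt\delta)$. They tend to zero as the set approaches the polyhedral case of [1].

**Pricing with linear demand.** Suppose arm $x$ yields the observation $\theta^\top z(x)+\nu_t$, where $z$ is continuous and its range spans $\mathbb R^N$. Theorems 1–4 then hold with $V(\beta)=\sum_x\beta(x)z(x)z(x)^\top$. Their proofs use the observations only through the Gaussian posterior in (3) and through (13), and both remain valid.

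This covers the pricing model studied by Keskin and Zeevi [18]. A price $p$ in a compact interval of positive numbers produces demand $\theta_1-\theta_2p+\nu_t$. Thus $x=(p,-p^2)$ and $z=(1,-p)$. Suppose $\theta_2>0$ and the best price $p^*=\theta_1/(2\theta_2)$ is interior. Then
$$\Delta_\theta(p)=\theta_2(p-p^*)^2,\qquad\|v\|_H^2=\frac{(v_1-2p^*v_2)^2}{2\theta_2}.$$
For $v=(p^*,1)$ we have $\|v\|^2_{V(\beta)}=\Delta_\theta(\beta)/\theta_2$. Hence
$$\operatorname{tr}\big(HV(\beta)^{-1}\big)\ge\frac{\|v\|_H^2}{\|v\|_{V(\beta)}^2}=\frac{(p^*)^2}{2\Delta_\theta(\beta)}.$$
Equality is approached by adding weight at $p^*$, which costs nothing and makes $V(\beta)^{-1}$ converge to $vv^\top/\|v\|^2_{V(\beta)}$. Since $H$ has rank one, a positive definite $V$ satisfies $V\succeq H$ exactly when $\operatorname{tr}(HV^{-1})\le1$. So $c(\theta)=(p^*)^2/2$. The optimal regret is $Rp^*\sqrt T$ in expectation and $Rp^*\sqrt{2T\log\log T}$ with probability 1.

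## 7 Conclusion

The robustness of the best arm, used in [1] for polyhedra, has a quantitative form on every compact set. It determines the optimal regret at almost every parameter, at scale $\sqrt T$ in expectation and at scale $\sqrt{T\log\log T}$ with probability 1. In both cases, discarding the rewards from exploitation intervals costs nothing to first order.

Two questions remain. DEE uses the horizon, and we do not know the optimal expected constant for policies that do not. Also, where $H=0$ our theorems show only that the regret is of smaller order, and they do not identify that order.

## Appendix

### Proof of Lemma 1

**Part a:** The convex function $s\mapsto h(\theta+sv)$ has $v^\top x(\theta+sv)$ as a subgradient. Hence
$$B(v)=\int_0^1v^\top\big(x(\theta+sv)-x^*\big)\,ds .$$
The integrand differs from $s\|v\|_H^2$ by at most $s\,\omega_\theta(\|v\|)\|v\|^2$, which gives the expansion. Convexity gives $B\ge0$. The function $\omega_\theta$ is bounded, because it is small near zero and $\mathcal C$ is bounded. This gives $M$.

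**Part b:** For $x=x(\theta+v)$ we have $\Delta_\theta(x)=v^\top(x-x^*)-B(v)$. The first term is at most $\|v\|_H^2+\omega_\theta(\|v\|)\|v\|^2$. Apply part a to the second. ∎

### Proof of Lemma 2

**Choice of tolerances:** The map $\theta\mapsto\omega_\theta(\delta)$ is Lebesgue measurable, since its superlevel sets are projections of Borel sets. It tends to zero almost everywhere as $\delta\to0$. Choose $k_1<k_2<\cdots$ with
$$\Gamma\{\theta:\omega_\theta(3/k_i)>i^{-2}\}\le2^{-i}.$$
Set $\epsilon_k=\max\{1/i,k^{-1/2}\}$ for $k_i\le k<k_{i+1}$, and $\epsilon_k=1$ for $k<k_1$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\omega_\theta(3/k)\le i^{-2}\le\epsilon_k/i$ on all but finitely many of these ranges. Such $\theta$ are admissible.

**Part a:** The finite difference is exact for quadratic functions, and its four evaluation points lie within $3/k$ of $\theta$. By Lemma 1a, each entry of $D_k(m)-H$ has absolute value at most $18\omega_\theta(3/k)$. Since $H\succeq0$,
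$$\|D_k(m)^+-H\|\le2\|D_k(m)-H\|\le36N\omega_\theta(3/k).$$
This is at most $\epsilon_k/2$ for large $k$.

**Part b:** For every arm, $|\Delta_m(x)-\Delta_\theta(x)|\le\operatorname{diam}(\mathcal C)/k$. This is at most $\epsilon_k$ for large $k$.

**Part c:** This follows from Lemma 1b once $3\omega_\theta(1/k)\le\epsilon_k/2$. ∎

### Proof of Proposition 1

**Part a:** The arm $x^*$ is best for every positive multiple of $\theta$, so $H\theta=0$. If $\theta=0$ is regular, then $\mathcal C$ is a single point and $H=0$. In either case $r\le N-1$.

Using scaled eigenvectors, choose $v_1,\dots,v_r$ with $\|v_i\|_H=1$ and $\sum_i(Hv_i)(Hv_i)^\top=H$. Let $x_i=x(\theta+\delta v_i)$. As $\delta\to0$,
$$(x_i-x^*)/\delta\to Hv_i,\qquad\Delta_\theta(x_i)\le(\tfrac12+o(1))\delta^2 .$$
For any $\eta>0$,
$$(x_i-x^*)(x_i-x^*)^\top\preceq(1+\eta)x_ix_i^\top+(1+\eta^{-1})x^*x^{*\top}.$$
Give weight $(1+\eta)/\delta^2$ to each $x_i$ and weight $r(1+\eta^{-1})/\delta^2$ to $x^*$, and add $\eta\beta_0$. For small $\delta$ this design is feasible in (2). Its cost is at most $(1+\eta)r/2+\eta\Delta_\theta(\beta_0)+o(1)$. Letting $\delta\to0$ and then $\eta\to0$ gives $c(\theta)\le r/2$.

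Next let $V(\beta)\succ0$ and $\lambda=\operatorname{tr}(HV(\beta)^{-1})$. Then $\lambda V(\beta)\succeq H$, so $\lambda\Delta_\theta(\beta)\ge c(\theta)$. Hence $\Delta_\theta(\beta)+R^2\lambda/2\ge R\sqrt{2c(\theta)}$.

Conversely, take a nearly optimal $\beta$ in (2), and make $V(\beta)$ positive definite by adding a small multiple of $\beta_0$. The objective in (1) at $s\beta$ is at most $s\Delta_\theta(\beta)+R^2r/(2s)$. Optimizing over $s>0$ gives the upper bound.

**Part b:** Here $h(\theta)=\|\theta\|$ and $H=\Pi/\|\theta\|$. Let $u_1,\dots,u_{N-1}$ be an orthonormal basis of $\theta^\perp$, and put $b_i=\|u_i\|^2_{V(\beta)}$. For $\|x\|\le1$,
$$\|\Pi x\|^2\le1-\frac{(\theta^\top x)^2}{\|\theta\|^2}\le\frac{2\Delta_\theta(x)}{\|\theta\|}.$$
So $\Delta_\theta(\beta)\ge\frac12\|\theta\|\sum_ib_i$. If $V(\beta)\succeq H$, then $b_i\ge1/\|\theta\|$, which gives $c(\theta)\ge(N-1)/2$.

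By the Cauchy–Schwarz inequality, $u_i^\top V(\beta)^{-1}u_i\ge1/b_i$. The objective in (1) is therefore at least
$$\sum_{i=1}^{N-1}\left(\frac{\|\theta\|b_i}{2}+\frac{R^2}{2\|\theta\|b_i}\right)\ge(N-1)R.$$
Part a supplies the matching upper bounds.

**Part c:** If $H=0$, then $c(\theta)=0$. Suppose $H\ne0$. For every arm $x$ and every $w$, the inequality $\Delta_{\theta+w}(x)\ge0$ and Lemma 1a give $\Delta_\theta(x)\ge w^\top(x-x^*)-M\|w\|^2$. Optimizing over $w$,
$$\Delta_\theta(x)\ge\frac{\|x-x^*\|^2}{4M}.$$
If $v$ is a unit vector orthogonal to $x^*$, it follows that $\|v\|^2_{V(\beta)}\le4M\Delta_\theta(\beta)$. Hence $c(\theta)\ge\|v\|_H^2/(4M)$.

It remains to find such a $v$ with $\|v\|_H>0$. This is immediate if $x^*=0$. If $\theta^\top x^*\ne0$, take any vector of positive $H$-norm and add a multiple of $\theta$ to make it orthogonal to $x^*$. Its $H$-norm is unchanged, because $H\theta=0$.

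The remaining parameters have $h(\theta)=0$ and $\nabla h(\theta)\ne0$. They form a null set, because the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. ∎
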